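# Optimistic Dynamic Regret with Exact Constants: A Law of the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the first two terms of the optimal dynamic regret bound in optimistic online convex optimization. Meng and Liu proved an $O\big(\sqrt{(1+P_T)M_T}\big)$ bound, where $P_T$ is the path length of the reference sequence and $M_T$ measures the prediction error. That bound and its successors lose constant factors by adapting to these unknown quantities. We show that the cost of adapting is additive, and we compute it. On any closed convex subset of a Hilbert ball of radius $R$, one algorithm guarantees
$$\sqrt{2RP_TE_T}+\Big(\sqrt{2/3}+o(1)\Big)R\sqrt{E_T\ln\ln (P_T/R)},$$
where $E_T$ is a cumulative squared prediction error. It knows neither $T$, $P_T$, $E_T$ nor a bound on the subgradients. The $o(1)$ is bounded for $P_T\geqslant16R$, and vanishes as $P_T/R\to\infty$ if single errors are small. On centrally symmetric sets both constants are optimal. The first term is unavoidable even when the path length is known, and the second is the exact price of not knowing it.

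## 1 Introduction

Let $H$ be a real Hilbert space. Let $C\subset H$ be a closed convex set of diameter $\rho>0$, contained in a known ball of radius $R$. In round $t$ the player receives a continuous convex prediction $\widehat\varphi_t:H\to\mathbb R$ and chooses $x_t\in C$ together with some $\widehat x_t^*\in\partial\widehat\varphi_t(x_t)$. The adversary then picks a convex loss $\varphi_t$ and reveals one subgradient $x_t^*\in\partial\varphi_t(x_t)$. A linear $\widehat\varphi_t$ is the usual predicted subgradient. Performance against $z_1,\dots,z_T\in C$ is measured by
$$\operatorname{regret}(z_1,\dots,z_T)=\sum_{t=1}^T\varphi_t(x_t)-\sum_{t=1}^T\varphi_t(z_t).$$

Our bounds involve three characteristic terms:
$$P_T=\sum_{t=2}^T\|z_t-z_{t-1}\|,\qquad E_T=\sigma_0^2+\sum_{t=1}^T\varepsilon_t,\qquad G_T=\max_{t\leqslant T}\|x_t^*-\widehat x_t^*\|.$$
Here $\sigma_0>0$ may be chosen arbitrarily small, and
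$$\varepsilon_t=\|x_t^*-\widehat x_t^*\|^2-\big(\|\widehat x_t^*\|-\|x_t^*\|\big)_+^2 .$$

Zinkevich (2003) bounded the dynamic regret of Greedy Projection (GP) in terms of $P_T$. Zhang et al. (2018) aggregated copies of GP with different step sizes and obtained the optimal order $\sqrt{(1+P_T)T}$. Meng and Liu (2022) made both layers optimistic. Their algorithm ONES-OGP replaces $T$ by a prediction error $M_T$, by a Huber version $\widetilde M_T$, or by a subgradient variation $V_T$ plus a movement term $D_T$. Later optimistic and gradient-variation bounds include those of Zhao et al. (2024), Abdullah et al. (2026), and Yu and Zhao (2026).

These works identify orders of growth. They leave open how large the optimal regret is, and whether an algorithm that does not know $P_T$ must do worse than one that does. To our knowledge, the following answers are new.

- **Upper bound.** Put $p_T=16+P_T/R$ and $\ell_T=\ln\ln p_T$. Our algorithm has regret at most $\sqrt{2RP_TE_T}+O(R\sqrt{E_T\ell_T})$ for all horizons and all reference sequences. The second term is $(1+o(1))R\sqrt{\tfrac23E_T\ell_T}$ when $p_T\to\infty$ and $G_T^2p_T=o(E_T)$ (Theorem 7).
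- **Known path length.** Suppose $\rho=2R$, subgradients have norm at most one, and predictions are null. For a known budget $R\leqslant P\leqslant R\sqrt T/2$, the minimax regret is $\sqrt{2RPT}+O(R\sqrt T)$ (Theorem 10).
- **Unknown path length.** In the same setting, every algorithm must pay the iterated-logarithm term, with the constant $\sqrt{2/3}$ (Theorem 11).

The upper bound rests on two observations. Experts that share one input stream and live on concentric balls are Hölder continuous in their step size, uniformly in time. An arbitrarily fine grid within one octave of step sizes therefore costs only $O(R\sqrt{E_T})$ additional regret. Also, a cubic correction to each expert's advice lowers the variance charged by the meta-algorithm from $R^2$ to $R^2/3$ per unit of error. This is the variance of a reflected random walk, and such walks give the lower bound.

Throughout, $K$ and the constants in $O(\cdot)$ are absolute.

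## 2 Optimistic Algorithms

This section presents the two components of the algorithm. Proofs are in the appendices. After translating and replacing each function $f$ by $f(R\,\cdot)/R$, we may assume that $C$ lies in the unit ball. This preserves subgradients and divides both regret and path length by $R$.

In each round the algorithm will find $x_t\in C$, $\widehat x_t^*\in\partial\widehat\varphi_t(x_t)$ and $u_t\in H$ with
$$\langle u_t+\widehat x_t^*,\,z-x_t\rangle\geqslant0\qquad\forall z\in C.\tag{1}$$
After seeing $x_t^*$, it sets $\alpha_t=1$ if $\|\widehat x_t^*\|\leqslant\|x_t^*\|$, and $\alpha_t=\|x_t^*\|/\|\widehat x_t^*\|$ otherwise. It then forms
$$e_t=\widehat x_t^*-x_t^*/\alpha_t,\qquad v_t=\alpha_t(u_t+e_t),\tag{2}$$
with $e_t=0$ if $\alpha_t=0$. Expanding the square gives $\alpha_t\|e_t\|^2=\varepsilon_t$, and the triangle inequality gives $\|e_t\|\leqslant2\|x_t^*-\widehat x_t^*\|$. Since $v_t=\alpha_t(u_t+\widehat x_t^*)-x_t^*$, convexity and (1) imply
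$$\operatorname{regret}(z_1,\dots,z_T)\leqslant\sum_{t=1}^T\langle v_t,z_t-x_t\rangle.\tag{3}$$

### 2.1 Experts on Concentric Balls

An expert has two parameters $\lambda,\theta>0$ with $\theta\lambda\leqslant1$. The step size is $1/\lambda$, and $\theta$ is the learning rate of the meta-algorithm above it. Let $\Pi_\lambda$ be the projection onto the centered ball of radius $\lambda$. The state of the expert is
$$s_0^\lambda=0,\qquad s_t^\lambda=\Pi_\lambda(s_{t-1}^\lambda+v_t).\tag{4}$$
Its potential is
$$\phi_\lambda(s)=\Big(\frac1{2\lambda}+\frac\theta6\Big)\|\Pi_\lambda s\|^2-\frac{\theta}{12\lambda^2}\|\Pi_\lambda s\|^4+(\|s\|-\lambda)_+,$$
with gradient
$$\nabla\phi_\lambda(s)=\Big(1+\frac{\theta\lambda}3\big(1-\|y\|^2\big)\Big)y,\qquad y=\Pi_\lambda s/\lambda.\tag{5}$$
The radial derivative increases from $0$ to $1$. Hence $\phi_\lambda$ is nonnegative, convex and $1$-Lipschitz. The advice of the expert in round $t$ is $\nabla\phi_\lambda(s_{t-1}^\lambda+u_t)$.

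**Lemma 1.** *For all $z_1,\dots,z_T$ in the unit ball,*
$$\sum_{t=1}^T\langle v_t,z_t\rangle\leqslant\lambda(1+P_T)+\sum_{t=1}^T\big(\phi_\lambda(s^\lambda_{t-1}+v_t)-\phi_\lambda(s^\lambda_{t-1})\big).$$

**Lemma 2.** *For $s,e\in H$ and $a=\langle\nabla\phi_\lambda(s),e\rangle$,*
$$\phi_\lambda(s+e)-\phi_\lambda(s)\leqslant a-\frac\theta2a^2+\|e\|^2\Big(\frac1{2\lambda}+\frac\theta6+\theta^2\lambda+\theta\min\Big\{1,\frac{\|e\|}\lambda\Big\}\Big).$$

**Remark.** The term $-\theta a^2/2$ will cancel the variance term of exponential weights, which can be as large as $\theta\|e\|^2/2$. To leading order it costs only $\theta\|e\|^2/6$. The quartic in $\phi_\lambda$ is a truncated $\ln\cosh$, suggested by the hyperbolic martingales and supermartingales of Kennedy (1976) and Pinelis (1994).

**Lemma 3.** *Consider two experts with the same $\theta$ and with $\lambda\leqslant\mu$. In every round, and for arbitrary inputs,*
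$$\big\|\nabla\phi_\lambda(s^\lambda_{t-1}+u_t)-\nabla\phi_\mu(s^\mu_{t-1}+u_t)\big\|\leqslant4\sqrt{1-\lambda/\mu}.$$

**Remark.** Recursion (4) is the stop operator of hysteresis theory, where Hölder estimates for balls are classical (Krasnosel'skii and Pokrovskii, 1989). The proof uses the curvature of the ball, which is why our experts do not project onto $C$.

### 2.2 Soft Maxima and the Implicit Step

Let $\pi$ be a positive probability vector on a countable set and let $\beta>0$. For a family $a$ that is bounded above, define
$$\mathscr S_{\beta,\pi}(a)=\beta\ln\sum_i\pi_i\mathrm e^{a_i/\beta},$$
with normalized weights $w_i\propto\pi_i\mathrm e^{a_i/\beta}$. We call $\beta$ the temperature. The following facts are standard.

- **(S1)** $\mathscr S$ is convex and nondecreasing, commutes with adding a constant, vanishes at $0$, and is at least $a_i+\beta\ln\pi_i$.
- **(S2)** $\mathscr S(a+d)-\mathscr S(a)=\beta\ln\sum_iw_i\mathrm e^{d_i/\beta}$. If all $d_i$ lie in an interval of length $\omega$, Hoeffding's lemma bounds this by $\sum_iw_id_i+\min\{\omega^2/(8\beta),\omega\}$.
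- **(S3)** If each $a_i(u)$ is convex, $1$-Lipschitz and Gâteaux differentiable, then so is $\mathscr S(a(u))$. Its gradient is $\sum_iw_i\nabla a_i(u)$, by dominated convergence.

**Lemma 4.** *Let $\Psi:H\to\mathbb R$ be convex, Lipschitz and Gâteaux differentiable, with $\Psi(u)-\|u\|$ bounded below. Then there are $u_t\in H$, $x_t=\nabla\Psi(u_t)\in C$ and $\widehat x_t^*\in\partial\widehat\varphi_t(x_t)$ satisfying (1).*

**Remark.** Passing normal vectors of $C$ to a learner on a larger set follows Cutkosky and Orabona (2018). Implicit steps for nonsmooth predictions were used by Chen et al. (2024).

## 3 Dynamic Regret

We assemble the algorithm in three steps.

### Step 1: Construction of a group of experts

Fix $\theta>0$. For $j\geqslant1$, *octave $j$* consists of the experts with
$$\lambda=\theta^{-1}2^{-j+i2^{-j}},\qquad i=0,\dots,2^j-1.$$
Place them in increasing order at the leaves of a complete binary tree of depth $j$. An internal node of depth $m\in\{0,\dots,j-1\}$ has prior $(\frac12,\frac12)$ and temperature $2^{-m/2}\beta_j$, where
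$$\beta_j=\theta^{-1}\sqrt{\ln(j+2)}.$$
Join all octaves under one *group node*, with temperature $1/\theta$ and prior
$$\pi_j=\frac{\ln2}{\ln(j+1)}-\frac{\ln2}{\ln(j+2)}.$$

Each expert keeps a score $A_t$, with $A_0=0$. Its value function in round $t$ is
$$U_t(u)=A_{t-1}+\phi_\lambda(s_{t-1}^\lambda+u)-\phi_\lambda(s_{t-1}^\lambda).$$
The value function of any other node is the soft maximum of those of its children. The advice of a node is the gradient of its value function at $u_t$. By (S3), it is a weighted average of the advice of the leaves below.

Let $h_c(a)=a^2-(|a|-c)_+^2$ and $\chi(a)=a-\frac\theta2h_{1/\theta}(a)$. The function $\chi$ is concave and $2$-Lipschitz, and $a-\theta a^2/2\leqslant\chi(a)\leqslant a$. An expert of octave $j$ updates its score by
$$A_t=(1-\alpha_t)A_{t-1}+\alpha_t\Big(U_t(u_t)+\chi\big(\langle\nabla U_t(u_t),e_t\rangle\big)-\frac{28\|e_t\|^2}{\beta_j}\Big).\tag{6}$$
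Scores grow by at most $\|u_t\|+\|e_t\|$ per round, so all soft maxima are finite.

**Remark.** Exponential weights on a tree is the chaining method of Cesa-Bianchi and Lugosi (1999); see also Gaillard and Gerchinovitz (2015). The correction $\chi$ plays the role of the logarithm in Prod (Cesa-Bianchi et al., 2007).

### Step 2: The regret upper bound of a group

Write $U_t^\theta$ for the value function of the group node, and credit the group with
$$b_t(\theta)=\alpha_t\Big(U_t^\theta(u_t)-U_t^\theta(0)+\langle\nabla U_t^\theta(u_t),e_t\rangle\Big).$$

**Lemma 5.** *For every expert $\lambda$ of octave $j$, with $l=\ln(j+2)$,*
$$\sum_{t=1}^T\big(\langle v_t,z_t\rangle-b_t(\theta)\big)\leqslant\lambda(1+P_T)+\frac{E_T}{2\lambda}+\frac{\theta E_T}6+\frac{l+5\sqrt l}\theta+\theta E_T\Big(\frac{28}{\sqrt l}+\theta\lambda+4\min\Big\{1,\frac{G_T}\lambda\Big\}\Big).$$

**Remark.** Octave $j$ has $2^j$ experts, but the bound charges for only about $j$ of them. The usual analysis of exponential weights on such a grid would give $\sqrt{E_T\ln p_T}$ in place of $\sqrt{E_T\ln\ln p_T}$.

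### Step 3: An adaptive trick that preserves constants

As in Meng and Liu (2022), we divide the game into stages according to the accumulated error. We restart only the top layer, and the groups run without interruption.

Let $\sigma_n=2^n\sigma_0$. Round $t$ belongs to stage $n_t=\min\{n\geqslant0:E_{t-1}\leqslant\sigma_n^2\}$. For each pair of integers $q\geqslant1$, $n\geqslant0$, run a group with $\theta=q/\sigma_n$.

In stage $k$, the root has temperature $\sigma_k$ and a prior $\pi^{(k)}$ proportional to $2^{-|n-k|}/(q(q+1))$. Let $B_t(\theta)$ be the sum of the credits of the group over the rounds of the current stage before $t$. The value function of the root is
$$\Psi_t(u)=\mathscr S_{\sigma_k,\pi^{(k)}}\Big(\big(B_t(\theta)+U_t^\theta(u)-U_t^\theta(0)\big)_{q,n}\Big),\qquad k=n_t.$$
It satisfies the hypotheses of Lemma 4, by (S3) and by (S1) applied along a path to any one leaf.

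> **Algorithm 1: Chained optimistic experts**
>
> For $t=1,2,\dots$:
> 1. Receive $\widehat\varphi_t$ and apply Lemma 4 to $\Psi_t$, obtaining $u_t,x_t,\widehat x_t^*$.
> 2. Play $x_t$, observe $x_t^*$, and compute $\alpha_t,e_t,v_t$.
> 3. Record the credits $b_t(\theta)$, and update all experts by (6) and (4).

**Lemma 6.** *Let $\sigma=\sigma_{n_{T+1}}$, so that $\sqrt{E_T}\leqslant\sigma<2\sqrt{E_T}$. For every integer $q\geqslant1$,*
$$\sum_{t=1}^T\big(b_t(q/\sigma)-\langle v_t,x_t\rangle\big)\leqslant K\sigma\ln(2q).$$

Combining Lemmas 5 and 6 gives the main result, which we state for general $R$.

**Theorem 7.** *For every $T$ and all $z_1,\dots,z_T\in C$, Algorithm 1 satisfies*
$$\operatorname{regret}\leqslant\sqrt{2RP_TE_T}+R\sqrt{\tfrac23E_T\ell_T}+KR\Big(\sqrt{E_T}\,\ln(2\ell_T)+\sqrt{\ell_T\min\{E_T,\,G_T^2p_T\}}\Big),\tag{7}$$
*where $p_T=16+P_T/R$ and $\ell_T=\ln\ln p_T$.*

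**Remark.** Algorithm 1 has countably many experts. The proof uses only $q=O(\sqrt{\ell_T})$, $n=n_{T+1}$ and $2^j=O(\sqrt T)$. Given upper bounds on $T$ and $E_T$, the other groups and octaves can be deleted, since renormalizing the priors only increases them. This leaves $\sqrt T$ experts, up to logarithmic factors.

## 4 Dynamic Regret for Other Characteristic Terms

The right side of (7) increases with $E_T$, so any upper bound on $\varepsilon_t$ can be substituted.

**Corollary 8.** *Bound (7) holds with $E_T$ replaced by*
$$\sigma_0^2+\sum_{t=1}^T\sup\big\{\|g-\widehat g\|^2:\ x\in C,\ g\in\partial\varphi_t(x),\ \widehat g\in\partial\widehat\varphi_t(x)\big\}.$$

This is the subgradient variation of Meng and Liu (2022). Their term $D_T$ and their Lipschitz assumption on $\partial\widehat\varphi_t$ are not needed.

With $\delta=\|x_t^*-\widehat x_t^*\|$, we have $\|\widehat x_t^*\|-\|x_t^*\|\geqslant\delta-2\|x_t^*\|$. Hence $\varepsilon_t\leqslant h_{2\|x_t^*\|}(\delta)\leqslant2h_{\|x_t^*\|}(\delta)$. This covers the Huber error of Flaspohler et al. (2021), on which $\widetilde M_T$ is based.

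**Corollary 9.** *Bound (7) holds with $E_T$ replaced by $\sigma_0^2+2\sum_{t=1}^Th_{\|x_t^*\|}(\|x_t^*-\widehat x_t^*\|)$.*

## 5 Lower Bounds

In this section predictions are null and subgradients have norm at most one. Suppose that $C$ contains a segment of length $2r$. Algorithms may know $T$ and may randomize, in which case regret means expected regret. The hard losses are linear and chosen in advance.

**Theorem 10 (known path length).** *Let $r\leqslant P\leqslant r\sqrt T/2$. The minimax regret against reference sequences with $P_T\leqslant P$ lies between*
$$\sqrt{2rPT}-Kr\sqrt T\qquad\text{and}\qquad\sqrt{(2RP+5R^2)T}.$$

The upper estimate is Zinkevich's analysis of GP, with the origin at the center of the ball.

**Theorem 11 (unknown path length).** *Let $16\leqslant p\leqslant T$. For every algorithm there are losses and a reference sequence with $P_T\leqslant rp$ such that*
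$$\operatorname{regret}\geqslant\sqrt{2rP_TT}+r\sqrt{\tfrac23T\ln\ln p}-Kr\sqrt T.$$

**Remark.** At a single scale, the proof studies the truncated variation of a random walk. For Brownian motion, its growth rate and its limiting variance $T/3$ are given by Łochowski and Miłoś (2013). We need a quantitative joint version for about $\ln p/\ln\ln p$ scales. Testing an adaptive bound by an offset supremum follows Foster et al. (2015).

Now take $\sigma_0=1$ in Theorem 7, so that $E_T\leqslant T+1$ and $G_T\leqslant1$, and let $r\uparrow\rho/2$ in Theorem 11.

**Corollary 12.** *Suppose $\rho=2R$. If $p\to\infty$ and $p/T\to0$, then*
$$\inf_{\text{algorithms}}\ \sup_{\text{losses},\ P_T\leqslant Rp}\Big(\operatorname{regret}-\sqrt{2RP_TT}\Big)=(1+o(1))\,R\sqrt{\tfrac23T\ln\ln p}.$$
*Algorithm 1 attains this without knowing $p$ or $T$.*

Every centrally symmetric set satisfies $\rho=2R$ for its smallest enclosing ball.

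## 6 Comparisons

Let $\varrho$ bound the true and predicted subgradients. Meng and Liu (2022) measure $M_T$ along the trajectories of their experts. For linear losses with a common linear prediction the trajectory is irrelevant, and $E_T-\sigma_0^2\leqslant\varrho^2M_T$. The gap can be large: if $\widehat x_t^*=2x_t^*$, then $\varepsilon_t=0$, while $M_T$ and $\widetilde M_T$ can grow linearly.

For a fixed $M_T$, their proof gives the leading term $\frac3{\sqrt2}\sqrt{\rho P_T\varrho^2M_T}$, and their adaptive trick costs a further factor. On symmetric sets our leading term is $\sqrt{\rho P_TE_T}$, including all adaptation. By Theorem 10 this constant cannot be lowered.

Their proof also contains a term of order $\sqrt{M_T}\ln\ln P_T$, which is absorbed into the leading constant. Theorem 7 replaces the iterated logarithm by its square root. Theorem 11 shows that no further reduction is possible when the leading constant is optimal.

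The optimistic bound of Zhao et al. (2024), as used by Yu and Zhao (2026), has order $\sqrt{(1+P_T)(1+P_T+\sum_t\|x_t^*-\widehat x_t^*\|^2)}$, with iterated logarithms treated as constants. The bound of Abdullah et al. (2026) contains the logarithm of the number of experts. Bound (7) has no term linear in $P_T$ and no explicit dependence on $T$. The order $\sqrt{(1+P_T)E_T}$ for squared prediction errors is not our contribution. Our contribution is the two-term expansion and its optimality.

The result has three limitations.

- Algorithm 1 is more expensive than ONES-OGP. It uses more experts and solves a convex program in each round.
- Without symmetry, Jung's theorem gives only $\rho/2\leqslant R\leqslant\rho/\sqrt2$ for the smallest enclosing ball. The leading constant is then determined up to a factor $2^{1/4}$.
- When $G_T^2p_T$ is not small compared with $E_T$, Theorem 7 gives the second term with a larger absolute constant.

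## 7 Conclusions and Future Work

An optimistic learner can adapt to the path length and the prediction error without any loss in the leading term of its dynamic regret. On symmetric sets the remaining cost obeys a law of the iterated logarithm with constant $\sqrt{2/3}$.

It remains to find the leading constant for asymmetric sets such as the simplex. It is also open whether a logarithmic number of experts can attain the same expansion.

## A Proof of Lemma 1

Drop the index $\lambda$ and write $v_t=s_t-s_{t-1}+o_t$, where $o_t$ is the part removed by the projection. Summation by parts gives
$$\sum_{t=1}^T\langle s_t-s_{t-1},z_t\rangle=\langle s_T,z_T\rangle+\sum_{t<T}\langle s_t,z_t-z_{t+1}\rangle\leqslant\lambda(1+P_T).$$
Also $\langle o_t,z_t\rangle\leqslant\|o_t\|=\phi(s_{t-1}+v_t)-\phi(s_t)$. Sum over $t$ and use $\phi(s_T)\geqslant0=\phi(s_0)$. ∎

## B Proof of Lemma 2

Let $y=\Pi_\lambda s/\lambda$. For $\|s\|<\lambda$, the second derivative of $\phi_\lambda$ in direction $e$ is
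$$\Big(\frac1\lambda+\frac\theta3\Big)\|e\|^2-\frac\theta3\|y\|^2\|e\|^2-\frac{2\theta}3\langle y,e\rangle^2.$$
For $\|s\|>\lambda$ it is $(\|e\|^2-\langle y,e\rangle^2)/\|s\|$. By Cauchy–Schwarz and $\theta\leqslant1/\lambda$, both expressions are at most $(\frac1\lambda+\frac\theta3)\|e\|^2-\theta\langle y,e\rangle^2$.

The gradient is continuous, and a line meets the sphere at most twice. With $y_\xi=\Pi_\lambda(s+\xi e)/\lambda$, Taylor's formula therefore gives
$$\phi_\lambda(s+e)-\phi_\lambda(s)-a\leqslant\Big(\frac1{2\lambda}+\frac\theta6\Big)\|e\|^2-\theta\int_0^1(1-\xi)\langle y_\xi,e\rangle^2\,d\xi.$$
By (5), $\|y_\xi-\nabla\phi_\lambda(s)\|\leqslant\|e\|/\lambda+\theta\lambda/3$. Both vectors lie in the unit ball, so
$$a^2-\langle y_\xi,e\rangle^2\leqslant\|e\|^2\min\Big\{1,\frac{2\|e\|}\lambda+\frac{2\theta\lambda}3\Big\}.$$
Substituting this in the integral proves the lemma. ∎

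## C Proof of Lemma 3

We first show that, for $a,b\in H$,
$$\|a-b\|^2\leqslant\mu^2-\lambda^2\quad\Longrightarrow\quad\|\Pi_\lambda a-\Pi_\mu b\|^2\leqslant\mu^2-\lambda^2.\tag{8}$$
If $\|a\|\leqslant\lambda$, then $\Pi_\lambda a=\Pi_\mu a$, and (8) follows from nonexpansiveness. Otherwise the hypothesis gives
$$2\langle a,b\rangle\geqslant\|a\|^2+\lambda^2+\|b\|^2-\mu^2.\tag{9}$$

If $\|b\|\leqslant\mu$, multiplying (9) by $\lambda/\|a\|<1$ yields $2\langle\Pi_\lambda a,b\rangle\geqslant2\lambda^2-(\mu^2-\|b\|^2)$. This is equivalent to the conclusion of (8).

If $\|b\|>\mu$, (9) and the AM–GM inequality give
$$\frac{\langle a,b\rangle}{\|a\|\|b\|}\geqslant\sqrt{1-\frac{\mu^2-\lambda^2}{\|b\|^2}}\geqslant\frac\lambda\mu.$$
Thus $\langle\Pi_\lambda a,\Pi_\mu b\rangle\geqslant\lambda^2$, and (8) follows again.

By induction, $\|s_t^\lambda-s_t^\mu\|^2\leqslant\mu^2-\lambda^2$ for all $t$. Put $\delta=1-\lambda/\mu$ and $y^\lambda=\Pi_\lambda(s_{t-1}^\lambda+u_t)/\lambda$. One more application of (8) gives
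$$\|y^\lambda-y^\mu\|\leqslant\frac{\|\lambda y^\lambda-\mu y^\mu\|}\mu+\delta\leqslant\sqrt{2\delta}+\delta.$$
On the unit ball, the right side of (5) is $\frac43$-Lipschitz in $y$. Replacing $\theta\lambda$ by $\theta\mu$ changes it by at most $\delta/3$. Finally, $\frac43(\sqrt{2\delta}+\delta)+\delta/3\leqslant4\sqrt\delta$. ∎

## D Proof of Lemma 4

Let $f$ equal $\widehat\varphi_t$ on $C$ and $+\infty$ elsewhere, and let $f^\star$ be its convex conjugate. Since $C$ has two distinct points, it contains a point $c$ with $\|c\|<1$.

We have $f^\star(-u)\geqslant-\|c\|\|u\|-f(c)$. Hence $u\mapsto\Psi(u)+f^\star(-u)$ is proper, lower semicontinuous, convex and coercive. It has a minimizer $u_t$.

By the Moreau–Rockafellar rule, the subdifferential of a sum of two proper convex functions is the sum of the subdifferentials when one of them is finite and continuous everywhere. Thus $x_t=\nabla\Psi(u_t)\in\partial f^\star(-u_t)$, that is, $-u_t\in\partial f(x_t)$. In particular $x_t\in C$.

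The same rule writes $-u_t$ as $\widehat x_t^*\in\partial\widehat\varphi_t(x_t)$ plus an outward normal to $C$ at $x_t$. This is (1). ∎

## E Proof of Lemma 5

Fix a round and abbreviate $e=e_t$. All weights and advice are taken at $u_t$.

*One octave.* Raise the value $U_t(u_t)$ of each leaf by $c=\chi(\langle\nabla U_t(u_t),e\rangle)$. For a node $\nu$ of depth $m$ in octave $j$, let $\Delta_\nu$ be the resulting change of its value. Let $\bar c_\nu$ be the weighted average of $c$ over its leaves.

Two leaves $\lambda\leqslant\mu$ below $\nu$ satisfy $1-\lambda/\mu\leqslant2^{-m}$. By Lemma 3, the numbers $c$ below $\nu$ lie in an interval of length $8\cdot2^{-m/2}\|e\|$. So do the averages $\bar c$ of its two children. Induction from the leaves, using (S1) and (S2), gives
$$\Delta_\nu\leqslant\bar c_\nu+\frac{8\|e\|^2}{\beta_j}\sum_{k=m}^{j-1}2^{-k/2}\leqslant\bar c_\nu+\frac{28\|e\|^2}{\beta_j}.$$
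Now subtract $28\|e\|^2/\beta_j$ from every leaf, as in (6). By concavity of $\chi$, the value of the octave has changed by at most $\chi(\langle x^j,e\rangle)$, where $x^j$ is its advice.

*The group node.* For real $b$,
$$\exp\big(b-\tfrac12h_1(b)\big)\leqslant1+b+b^2\min\{1,|b|\}.$$
Indeed, for $b\geqslant0$ the exponent is at most $\ln(1+b)$. For $b\leqslant-1$ the left side is at most $1\leqslant1+b+b^2$. On $[-1,0]$ its second derivative is at most $3|b|$, and Taylor's formula applies.

Use this with $b=\theta\langle x^j,e\rangle$ in the identity of (S2), and then use $\ln(1+a)\leqslant a$. The value of the group node changes by at most
$$\langle\nabla U_t^\theta(u_t),e\rangle+\theta\|e\|^2\min\{1,\theta\|e\|\}.$$
By (6), the new scores are a convex combination of the old scores and the modified leaf values. Put $\gamma=\min\{1,G_T/\lambda\}$, and recall that $\theta\leqslant1/\lambda$ and $\|e\|\leqslant2G_T$. Convexity of the nested soft maximum gives
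$$U_{t+1}^\theta(0)-U_t^\theta(0)\leqslant b_t(\theta)+2\theta\gamma\varepsilon_t.\tag{10}$$

*Comparison with one leaf.* We have $\pi_j\geqslant\ln2/((j+2)l^2)$, so $\ln(1/\pi_j)\leqslant l+2\sqrt l$. Also $\ln2\sum_m2^{-m/2}\beta_j\leqslant3\sqrt l/\theta$. Applying (S1) along the path to the leaf $\lambda$ gives
$$A_T\leqslant U_{T+1}^\theta(0)+\frac{l+5\sqrt l}\theta.\tag{11}$$
With $s=s_{t-1}^\lambda$, convexity, Lemma 2 at the point $s+u_t$, and (6) give
$$\begin{aligned}\phi_\lambda(s+v_t)-\phi_\lambda(s)&\leqslant\alpha_t\big(\phi_\lambda(s+u_t+e)-\phi_\lambda(s)\big)\\&\leqslant A_t-A_{t-1}+\varepsilon_t\Big(\frac1{2\lambda}+\frac\theta6+\theta^2\lambda+2\theta\gamma+\frac{28\theta}{\sqrt l}\Big).\end{aligned}$$
Sum over $t$ and combine with Lemma 1, (10), (11) and $U_1^\theta(0)=0$. ∎

## F Proof of Lemma 6

Consider a round $t$ of stage $k$, and write $\mathscr S$ for the soft maximum of the root. The numbers $\langle\nabla U_t^\theta(u_t),e_t\rangle$ lie in $[-\|e_t\|,\|e_t\|]$, and their weighted average is $\langle x_t,e_t\rangle$. By (S1) and (S2),
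$$\mathscr S(B_t+b_t)-\mathscr S(B_t)\leqslant\alpha_t\Big(\Psi_t(u_t)-\Psi_t(0)+\langle x_t,e_t\rangle+\min\Big\{\frac{\|e_t\|^2}{2\sigma_k},2\|e_t\|\Big\}\Big).$$
Convexity gives $\Psi_t(u_t)-\Psi_t(0)\leqslant\langle x_t,u_t\rangle$. The right side is therefore at most
$$\langle x_t,v_t\rangle+\min\Big\{\frac{\varepsilon_t}{2\sigma_k},\,2\sqrt{\varepsilon_t}\Big\}.$$

Let $N=n_{T+1}$, and let $t_k\leqslant T$ be the last round of a nonempty stage $k$. The earlier rounds of that stage have total error at most $\sigma_k^2$. The normalizing constant of $\pi^{(k)}$ is at most $3$. Summing over the stage and applying (S1) to the pair $(q,N)$ gives
$$\sum_{t\text{ in stage }k}\big(b_t(q/\sigma)-\langle v_t,x_t\rangle\big)\leqslant\sigma_k\Big(\tfrac12+\ln\big(3q(q+1)\big)+(N-k)\ln2\Big)+2\sqrt{\varepsilon_{t_k}}.$$
Since $\sigma_k=2^{k-N}\sigma$, the first terms sum to $O(\sigma\ln(2q))$.

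Moreover $\sqrt{\varepsilon_{t_k}}\leqslant\sigma_{n_{t_k+1}}$. Apart from the final stage, the indices $n_{t_k+1}\leqslant N$ are distinct. Hence $\sum_k\sqrt{\varepsilon_{t_k}}\leqslant3\sigma$. ∎

## G Proof of Theorem 7

Take $R=1$ and drop the subscript $T$. Note that $\ell\geqslant1$. With $\sigma$ as in Lemma 6, choose
$$q=\big\lceil\sigma\sqrt{6\ell/E}\,\big\rceil,\qquad\theta=q/\sigma,\qquad\lambda_*=\sqrt{E/(2p)}.$$
Then $\sqrt{6\ell}\leqslant\theta\sqrt E\leqslant\sqrt{6\ell}+1$. Since $p\geqslant16$ and $\ell\leqslant p/15$,
$$\sqrt{3/p}\leqslant\theta\lambda_*\leqslant\frac{\sqrt{6\ell}+1}{\sqrt{2p}}<1.$$
Choose $j\geqslant1$ with $2^{-j}\leqslant\theta\lambda_*<2^{1-j}$. The last display shows that $j+2$ is within constant factors of $\ln p$. Thus $l=\ln(j+2)=\ell+O(1)$, and $l\geqslant1$.

Let $\lambda$ be the largest parameter of octave $j$ not exceeding $\lambda_*$. Then $\xi=\ln(\lambda_*/\lambda)\in[0,2^{-j}]$. Using $\sqrt{2pE}=E/\lambda_*$ and $\cosh\xi\leqslant1+\xi^2$, we get
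$$\lambda(1+P)+\frac E{2\lambda}\leqslant\sqrt{2pE}\cosh\xi\leqslant\sqrt{2pE}+\theta^2\lambda_*E.$$
Here $\sqrt{2pE}\leqslant\sqrt{2PE}+\sqrt{32E}$ and $\theta^2\lambda_*E=O(\ell\sqrt{E/p})=O(\sqrt E)$.

The remaining terms of Lemma 5 satisfy
$$\frac{\theta E}6+\frac l\theta\leqslant\sqrt{\tfrac23E\ell}+O(\sqrt E),\qquad\frac{5\sqrt l}\theta+\frac{28\theta E}{\sqrt l}+\theta^2\lambda E=O(\sqrt E),$$
$$4\theta E\min\{1,G/\lambda\}=O\Big(\sqrt{\ell\min\{E,G^2p\}}\Big).$$
Since $q=O(\sqrt\ell)$, Lemma 6 contributes $O(\sqrt E\ln(2\ell))$. Adding the two lemmas and using (3) proves (7). ∎

## H Proof of Theorem 10

*Upper bound.* Center the enclosing ball at the origin. GP with step size $\eta$ has regret at most
$$\frac1{2\eta}\sum_{t=1}^T\big(\|x_t-z_t\|^2-\|x_{t+1}-z_t\|^2\big)+\frac{\eta T}2.$$
The sum equals $\|x_1\|^2-\|x_{T+1}\|^2+2\sum_t\langle x_{t+1}-x_t,z_t\rangle$. Summation by parts bounds it by $5R^2+2RP$. It remains to optimize $\eta$.

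*The random losses.* For both lower bounds, rescale so that $r=1$ and the segment is $[-1,1]d$ with $\|d\|=1$. Let $\varphi_t(x)=-\xi_t\langle d,x\rangle$, where the $\xi_t$ are independent uniform signs. Every algorithm has expected loss zero. It therefore suffices to bound the expected gain $\sum_t\xi_tz_t$ of a sequence $z_t\in[-1,1]$ chosen as a function of all the signs.

For an integer $\lambda\in[T^{1/4},2\sqrt T]$, define
$$s_0=0,\qquad s_t=\Pi_\lambda(s_{t-1}+\xi_t),\qquad y_t=\frac{2s_t}{2\lambda+1},\qquad W_t^\lambda=\sum_{k=1}^ty_{k-1}\xi_k.$$
Then $W^\lambda$ is a martingale with $\mathbb E(W_T^\lambda)^2\leqslant T$.

**Lemma 13.** *There is a sequence $z^\lambda\in\{\pm1\}^T$, depending on the signs, whose path length $P^\lambda$ satisfies*
$$\sum_{t=1}^T\xi_tz_t^\lambda\geqslant\lambda P^\lambda+\frac T{2\lambda}+W_T^\lambda-4\sqrt T,\qquad\Big\|P^\lambda-\frac T{2\lambda^2}\Big\|_{L^2}=O\Big(\frac{\sqrt T}\lambda\Big).$$

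*Proof.* Call round $t$ *blocked* if $s_t=s_{t-1}$, and let $L$ be the number of blocked rounds. Let $z_t$ be the sign $\xi$ of the first blocked round at or after $t$. After the last blocked round keep the last value, and set $z\equiv1$ if $L=0$.

If $z_t\neq z_{t+1}$, then round $t$ is blocked and $s_t=\lambda z_t$. Summation by parts gives
$$\sum_t\xi_tz_t=L+\sum_tz_t(s_t-s_{t-1})=L+z_Ts_T+\lambda P^\lambda.$$
Summing $s_t^2-s_{t-1}^2=2s_{t-1}\xi_t+1-(2\lambda+1)1_{t\text{ blocked}}$ gives
$$L=W_T^\lambda+\frac{T-s_T^2}{2\lambda+1}\geqslant W_T^\lambda+\frac T{2\lambda}-\frac T{4\lambda^2}-\frac\lambda2.$$
The first claim follows from the range of $\lambda$.

For the second claim, let $\zeta_t$ be the sign of the latest blocked round up to $t$, or $1$ if there is none. Let $N_t$ count the changes of $\zeta$, so that $|P^\lambda/2-N_T|\leqslant1$. Put $a_t=\lambda-\zeta_ts_t\in[0,2\lambda]$. The process
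$$a_t(a_t+1)+(2\lambda+1)(2\lambda+2)N_t-t$$
has increments $\pm(2a_{t-1}+1)$ with equal conditional probabilities, including at both boundaries. Its total change therefore has $L^2$ norm at most $(4\lambda+1)\sqrt T$. Solving for $N_T$ gives
$$\Big\|P^\lambda-\frac T{2\lambda^2}\Big\|_{L^2}=O\Big(1+\frac{\sqrt T}\lambda+\frac T{\lambda^3}\Big)=O\Big(\frac{\sqrt T}\lambda\Big).\qquad∎$$

*Lower bound.* Take $\lambda=\lceil\sqrt{T/(2P)}\rceil$, which lies in the allowed range. Since $|T/(2\lambda^2)-P|\leqslant2P/\lambda=O(\sqrt P)$, Lemma 13 gives $\|P^\lambda-P\|_{L^2}=O(\sqrt P)$.

Because $\lambda P+T/(2\lambda)\geqslant\sqrt{2PT}$, the gain of $z^\lambda$ is at least $\sqrt{2PT}-Y$, where
$$Y=\lambda|P^\lambda-P|+|W_T^\lambda|+4\sqrt T,\qquad\mathbb EY=O(\sqrt T).$$
Multiply $z^\lambda$ by $P/\max\{P,P^\lambda\}$. The new path length is at most $P$, and the new gain is at least $\sqrt{2PT}\,(1-|P^\lambda-P|/P)-Y$. Its expectation is at least $\sqrt{2PT}-O(\sqrt T)$. ∎

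## I Proof of Theorem 11

Use the losses and notation of Appendix H. Let $m$ be the largest integer with $m^{40m}\leqslant p$. Then $\sqrt{\ln m}\geqslant\sqrt{\ln\ln p}-O(1)$. If $m=1$, the theorem holds with $z\equiv0$ and $K$ large enough. Assume $m\geqslant2$, and set
$$b=m^{10},\qquad\lambda_i=b^{i-1}\big\lceil\sqrt T\,b^{-m}\big\rceil,\qquad i=1,\dots,m.$$
These integers satisfy $T^{1/4}\leqslant\lambda_i\leqslant2\sqrt T/b$ and $T/\lambda_i^2\leqslant\sqrt p$. Write $s^i,y^i,W^i$ for the processes at scale $\lambda_i$. The proof relies on the following Gaussian comparison.

**Lemma 14.** $\mathbb E\max_iW_T^i\geqslant\sqrt{\tfrac23T\ln m}-O(\sqrt T)$.

*Proof.* We use Lindeberg's replacement method. Let $X_t=(W_t^i/\sqrt T)_{i\leqslant m}$, and let $Z$ be an independent standard Gaussian vector in $\mathbb R^m$. Define
$$F(a)=\frac1m\ln\sum_i\mathrm e^{ma_i},\qquad F_t(a)=\mathbb EF\Big(a+\sqrt{\tfrac{T-t}{3T}}\,Z\Big).$$
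We have $\max_ia_i\leqslant F(a)\leqslant\max_ia_i+1$. The second and third partial derivatives of $F$, and hence of $F_t$, are $O(m)$ and $O(m^2)$ respectively.

Expand $F_t(X_t)$ and $F_{t-1}(X_{t-1})=\mathbb E_ZF_t(X_{t-1}+Z/\sqrt{3T})$ to second order around $X_{t-1}$. The linear terms have mean zero. Summing over $t$ gives
$$\mathbb EF(X_T)-\mathbb EF(Z/\sqrt3)=\frac1{2T}\sum_{i,k}\sum_{t=1}^T\mathbb E\Big[\partial_{ik}F_t(X_{t-1})\big(y_{t-1}^iy_{t-1}^k-\tfrac131_{i=k}\big)\Big]+O\Big(\frac{m^5}{\sqrt T}\Big).\tag{12}$$

Fix $i\leqslant k$. We write the bracket as $a_t\,g(s_{t-1}^i)$, where $|g|\leqslant1$ and $g$ sums to zero on $\{-\lambda_i,\dots,\lambda_i\}$.

- If $i<k$, take $a_t=\partial_{ik}F_t(X_{t-1})y_{t-1}^k$ and $g(s)=2s/(2\lambda_i+1)$.
- If $i=k$, take $a_t=\partial_{ii}F_t(X_{t-1})$ and $g(s)=\big(\frac{2s}{2\lambda_i+1}\big)^2-\frac13+\frac1{3(2\lambda_i+1)^2}$. This changes each bracket by $O(m/\sqrt T)$.

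Define $f$ by $f(-\lambda_i)=0$ and $f(s+1)-f(s)=2\sum_{s'\leqslant s}g(s')$. Then $|f|=O(\lambda_i^2)$, and the conditional mean of $f(s_t^i)-f(s_{t-1}^i)$ is $g(s_{t-1}^i)$, including at the boundaries. Hence, over any window of consecutive rounds, $\sum_tg(s_{t-1}^i)$ has conditional mean $O(\lambda_i^2)$ given the signs before the window.

Split the rounds into windows of length $n=b\lambda_i^2\leqslant4T/b$, the last possibly shorter. Replace $a_t$ by its value $a_{t_0}$ at the first round of the window. This value is determined by the earlier signs. The resulting sum has expectation $O(m\lambda_i^2T/n)=O(mT/b)$.

It remains to bound the replacement error. Inside a window, each coordinate of $X$ moves by at most $\sqrt{n/T}$ in mean, and the coefficient of $Z$ in $F_t$ moves by at most $\sqrt{n/T}$.

The displacement of a reflected walk is at most the range of the free walk on the same window. For an upward displacement, consider the last time the reflected walk is at or below its starting point: it is not blocked from below afterwards. The downward case is symmetric. By Doob's inequality this range has mean $O(\sqrt n)$. Therefore
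$$\mathbb E|a_t-a_{t_0}|=O\Big(m^3\sqrt{n/T}+1_{i<k}\,\frac{m\sqrt n}{\lambda_k}\Big)=O\big(m^3b^{-1/2}\big).$$

There are $m^2$ pairs and $T\geqslant b$, so the right side of (12) is $O(m^5b^{-1/2})=O(1)$. The standard bound $\mathbb E\max_iZ_i\geqslant\sqrt{2\ln m}-O(1)$ completes the proof of the lemma. ∎

Let $\mathcal B$ be the event that $P^{\lambda_i}>p$ for some $i$. Lemma 13 gives $\mathbb EP^{\lambda_i}=O(\sqrt p)$. By Markov's inequality, $\Pr(\mathcal B)=O(m/\sqrt p)=O(1/m)$.

On $\mathcal B$ choose $z\equiv0$. Otherwise choose $z^{\lambda_i}$ for an index maximizing $W_T^i$. In both cases $P_T\leqslant p$. Since $\lambda P_T+T/(2\lambda)\geqslant\sqrt{2P_TT}$, Lemma 13 and Cauchy–Schwarz give
$$\mathbb E\Big[\operatorname{regret}-\sqrt{2P_TT}\Big]\geqslant\mathbb E\max_iW_T^i-\sqrt{mT\Pr(\mathcal B)}-4\sqrt T\geqslant\sqrt{\tfrac23T\ln\ln p}-O(\sqrt T).$$
Some fixed sequence of signs attains at least this average. ∎
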